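\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Mis}{\mathsf{M}}
\newcommand{\Rds}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal Mistake Bounds for Online Learning of Quantum States,
Based on a Bose--Einstein Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal mistake bound for online learning of a
$d$-dimensional quantum state to accuracy $\eps$. Up to absolute constants it is
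$\eps^{-2}\log(1+d^2\eps^2)+d^2\log(1+d^{-2}\eps^{-2})$, for all $d\geq2$ and
$\eps\leq1/48$. Thus the $O(\eps^{-2}\log d)$ bound of matrix multiplicative
weights is optimal down to $\eps=d^{-1+\delta}$, for any fixed $\delta>0$. At
$\eps=1/d$, both this bound and the cutting-plane bound can be improved by a
factor $\log d$. Our upper bound uses a potential that combines the
Bose--Einstein entropy with a determinant, and is proved by Taylor expansion.
Our lower bounds use a quadratic potential and a volume argument. The results
hold for every block-diagonal structure, and they also give the optimal number
of oracle calls for boosting with matrix-valued hypotheses.
\end{abstract}

\section{Introduction}

This paper determines how many mistakes are needed to learn a quantum state
online, as a function of both the dimension and the accuracy. The standard
bound, due to Aaronson, Chen, Hazan, Kale and Nayak \cite{ACHKN}, is known to
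be sharp when the accuracy is not too fine compared with the dimension. We
settle the question in the remaining range, where neither the known upper
bounds nor the known lower bounds are sharp throughout. Our method is to study
a repeated two-person game whose position is a Hermitian matrix, and to give
potential-based strategies for both sides.

It costs nothing to treat classical and quantum states together. The problem
is specified by
\begin{enumerate}
\item[(i)] block sizes $d_1,\ldots,d_m$, which define the real vector space
$\cH$ of block-diagonal complex Hermitian matrices, of dimension
$D=\sum_i d_i^2$; and
\item[(ii)] an accuracy $\eps>0$.
\end{enumerate}
A \emph{state} is a positive semidefinite element of $\cH$ with trace $1$. A
single block gives the $d$-dimensional quantum states, with $D=d^2$. Blocks of
size $1$ give the probability distributions on $D$ points.

In the \emph{learning problem} there is an unknown state $\rho^*$. In round
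$t=1,2,\ldots$
\begin{itemize}
\item the learner announces a state $\rho_t$;
\item the adversary reveals a measurement $E_t\in\cH$ with
$0\preceq E_t\preceq I$, and a number $\tilde v_t$ with
$|\tilde v_t-\tr(E_t\rho^*)|\leq\eps/3$.
\end{itemize}
The round is a \emph{mistake} if $|\tr(E_t\rho_t)-\tr(E_t\rho^*)|>\eps$. We
write $\Mis(\eps)$ for the smallest worst-case number of mistakes of a
deterministic learner. With a single block this is the model of \cite{ACHKN}.

In each round of the \emph{matrix game},
\begin{itemize}
\item the player announces a state $\rho_t$;
\item the adversary chooses a move $Z_t\in\cH$ with $\|Z_t\|\leq1$ and
$\tr(\rho_tZ_t)\geq0$.
\end{itemize}
The player wins once some convex combination of the moves satisfies
$\sum_t\lambda_tZ_t\succeq-\eps I$. We write $\Rds(\eps)$ for the smallest
number of rounds in which the player can force a win. This is a matrix version
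of Schapire's drifting game \cite{Schapire}, in which the player may also
reweight the moves in hindsight.

Let us summarize what is known for a single block. Matrix multiplicative
weights \cite{TRW,AK} gives $\Rds(\eps)=O(\eps^{-2}\log d)$, and the same bound
for $\Mis(\eps)$ is proved in \cite{ACHKN}. The center-of-gravity method
\cite{NY} gives $O(d^2\log(1/\eps))$ for both. The lower bound
$\Omega(\eps^{-2}\log d)$ comes from random access codes
\cite{ANTV,Aaronson}, and applies when $\eps$ exceeds a small negative power of
$d$; related sequential constructions for pure states appear in \cite{Meyer}.
Diagonal matrices give this order down to $\eps=d^{-1/2+\delta}$ (cf.\
\cite{GLM}). To our knowledge, the order of $\Mis(\eps)$ was not known between
$d^{-1/2}$ and $d^{-1}$.

Our main result is stated in terms of
\[
Q(D,\eps)=\frac1{\eps^2}\log\bigl(1+D\eps^2\bigr)
+D\log\Bigl(1+\frac1{D\eps^2}\Bigr).
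\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all block sizes with
$D\geq2$ and all $0<\eps\leq1/48$,
\[
c\,Q(D,\eps)\leq\Mis(\eps)\leq C\,Q(D,\eps)
\qquad\text{and}\qquad
c\,Q(D,\eps)\leq\Rds(\eps)\leq C\,Q(D,\eps).
\]
The lower bound on the number of mistakes holds even for learners that may
predict an arbitrary number after seeing $E_t$.
\end{theorem}

Note that the answer depends on the blocks only through $D$. A quantum state of
dimension $d$ is therefore as hard to learn as a probability distribution on
$d^2$ points. For a single block and any fixed $\delta>0$ we get
\[
\Mis(\eps)\asymp
\begin{cases}
\eps^{-2}\log d & \eps\geq d^{-1+\delta},\\
d^2 & \eps\asymp 1/d,\\
d^2\log(1/\eps) & \eps\leq d^{-1-\delta}.
\end{cases}
\]
In the middle case both of the earlier upper bounds have order $d^2\log d$.

Logarithms of the form $\log(D\eps^2)$ have appeared before in problems where
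all the moves are available in advance. Gr{\o}nlund, Larsen and Mathiasen
\cite{GLM} use discrepancy theory to sparsify a voting classifier after it has
been trained. Closest to our setting, Dadush, Jiang and Reis \cite{DJR} prove
discrepancy bounds for block-diagonal matrices in terms of the same parameter
$D$, by running mirror descent from an exponentially large net of starting
points. Neither argument supplies the single adaptive sequence of states that
our player must produce. In convex optimization, a related game is bounded by
the sequential fat-shattering dimension in \cite{BGMM}, and the transition
between gradient and cutting-plane methods for smooth Euclidean problems is
determined in \cite{AllDim}.

Our proofs use several existing techniques. Checking an explicit potential by
Taylor expansion, with the player following its gradient and the adversary
cancelling the first-order term, is the method applied to drifting games by
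Wang and Kohn \cite{WK}. Our determinant is a relative of Vaidya's volumetric
barrier \cite{Vaidya}, and its weights are regularized $\ell_1$ Lewis weights
\cite{CP,LS}. Our first adversary combines the linear-algebraic step of Beck
and Fiala \cite{BF} with the rank count of Barvinok and Pataki
\cite{Barvinok,Pataki}.

Section \ref{sec:ideas} reduces learning to the game and explains the form of
the potential. Sections \ref{sec:player} and \ref{sec:adversary} describe the
strategies of the two sides, and Section \ref{sec:boosting} gives the
application to boosting. Precise statements and complete proofs are in
Appendices \ref{app:player} and \ref{app:adversary}.

\section{The Main Ideas}\label{sec:ideas}

Subsection \ref{sec:reduction} relates the two problems. Subsections
\ref{sec:barrier} and \ref{sec:taylor} motivate the potential; the proofs use
only the definitions and identities stated there.

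\subsection{The Matrix Game and the Mistake Bound}\label{sec:reduction}

A player for the game with accuracy $\eps/3$ gives a learner. The learner
announces the player's current state $\rho$ and computes
$\hat v=\tr(E_t\rho)$. If $|\hat v-\tilde v_t|\leq2\eps/3$, the round is not a
mistake and nothing changes. Otherwise the learner passes the move
\[
Z=\operatorname{sign}(\hat v-\tilde v_t)\,(E_t-\hat vI)
\]
to the player. This move satisfies $\|Z\|\leq1$, $\tr(\rho Z)=0$ and
$\tr(\rho^*Z)<-\eps/3$. No convex combination of such moves is
$\succeq-(\eps/3)I$, so the player cannot have won. Hence
\begin{equation}\label{eq:reduction}
\Mis(\eps)\leq\Rds(\eps/3).
\end{equation}
It therefore suffices to bound $\Rds$ from above and $\Mis$ from below.

\subsection{The Choice of Barrier}\label{sec:barrier}

The player maintains a position $X$, which is a multiple of $I$ plus a
nonnegative combination of the moves, and keeps it positive definite. We want a
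penalty for an eigenvalue $x>0$ that behaves like $e^{-x}$ for large $x$, as in
multiplicative weights, and like $-\log x$ for small $x$, as in cutting-plane
methods. The equation $f'=1-e^{f}$ has such a solution,
\[
f(x)=-\log(1-e^{-x})=\sum_{j\geq1}\frac{e^{-jx}}j .
\]
It satisfies $f(f(x))=x$. Its dual is the Bose--Einstein entropy
\[
s(n)=(1+n)\log(1+n)-n\log n=1+\int_0^1\log(n+u)\,du .
\]

For block-diagonal matrices we use the weighted trace
$\tau(A)=\sum_id_i\tr(A^{(i)})$, where $A^{(i)}$ is the $i$th block. Thus
$\tau(I)=D$. Put $F(X)=\tau(f(X))$ and $S(N)=\tau(s(N))$. Since $S$ is concave
and $s'(n)=\log(1+1/n)$, for $X\succ0$ we have
\begin{equation}\label{eq:duality}
\min_{N\succ0}\,[\tau(NX)-S(N)]=-F(X).
\end{equation}
The minimizer is $N=(e^X-I)^{-1}$, and it satisfies $\log(I+N)=f(X)$. The same
entropy appears in the answer, since $Q(D,\eps)=D\,s(1/(D\eps^2))$.

\subsection{The Role of Taylor Expansion, and of the Determinant}
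\label{sec:taylor}

For $N\succ0$ let $\rho_N$ be the state with $\tr(\rho_NZ)=\tau(NZ)/\tau(N)$
for all $Z\in\cH$. Suppose the player announces $\rho_N$ with
$N=(e^X-I)^{-1}$. Then adding a multiple of the new move to $X$ does not
increase $F$ to first order. The second-order term can be very large, but the
player can cancel part of it by changing the weights of earlier moves.

There are then two cases. If little curvature remains, the new move can be
given substantial weight. If much remains, the new move is far from the span of
the old ones in the Hessian metric, and a regularized Gram determinant of the
moves grows by a constant factor. Our potential rewards both kinds of progress.

The second kind cannot go on for long. In the diagonal case, Hadamard's
inequality bounds the logarithm of the suitably normalized determinant by
$\sum_i\log(1+f''(x_i))$, and our barrier satisfies $\log(1+f'')\leq2f$. So the
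determinant is paid for by $F$ itself. In a block of size $d_i$, each
eigenvalue affects about $d_i$ matrix entries. This is the reason for the
weights in $\tau$.

\subsection{Notation}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator,
Frobenius and trace norms, and $\|A\|_\tau^2=\tau(A^*A)$. The functional $\tau$
is cyclic on block-diagonal matrices. For vectors, $|\cdot|$ and $|\cdot|_1$
are the Euclidean and $\ell_1$ norms, and $\mathbf e_s$ is a standard basis
vector. Logarithms are natural. The letters $c$ and $C$ without subscripts
denote positive absolute constants that may change from line to line.

\section{The Player}\label{sec:player}

\subsection{Additional Ideas for the Player}

Three changes turn the preceding sketch into a strategy. First, the weights of
old moves must stay nonnegative. We therefore weight the determinant, so that a
move counts only to the extent that it is available for cancellation. Second,
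if the determinant were evaluated at $N=(e^X-I)^{-1}$, its derivative would
enter the gradient, which need no longer define a state. We instead keep $N$ as
a free variable, as in \eqref{eq:duality}, and minimize over it. Third, our
estimates require the squares of the scaled moves to sum to at most $I$. We
therefore play in stages of at most $k$ rounds and scale the moves by
$k^{-1/2}$.

\subsection{Potentials}\label{sec:potential}

Consider a stage that starts at $X_0\succ0$, and suppose $t\leq k$ moves have
been made in it. Put $A_s=Z_s/\sqrt k$ and $A(y)=\sum_{s\leq t}y_sA_s$ for
$y\in\R^t$. For positive semidefinite $N,N^\circ\in\cH$, write $M=I+N$ and
$M^\circ=I+N^\circ$. Let $K(N,N^\circ)$ be the real symmetric $t\times t$
matrix such that, with $A=A(y)$,
\begin{align}
y^\top K(N,N^\circ)y&=|y|^2+\tau(MAM^\circ A)-\tau(A^2)\notag\\
&=|y|^2+\|(M^\circ)^{1/2}AN^{1/2}\|_\tau^2+\|(N^\circ)^{1/2}A\|_\tau^2 .
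\label{eq:K}
\end{align}
It is symmetric in its two arguments, affine in each, and $\succeq I$. We
abbreviate $K(N)=K(N,N)$.

For $\alpha\in[0,\infty)^t$ and a real matrix $K\succ0$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\alpha,K)=\inf_{\omega\in(0,\infty)^t}
\Bigl[\log\det\bigl(I+\diag(\omega)K\bigr)+\sum_s\frac{\alpha_s^2}{\omega_s}\Bigr].
\end{equation}
With $X(\alpha)=X_0+A(\alpha)$ and $\Lambda=150$, the potential is
\begin{equation}\label{eq:U}
\begin{split}
\varphi_t(\alpha,N)&=\Lambda\bigl[\tau(NX(\alpha))-S(N)\bigr]+\Gamma(\alpha,K(N)),\\
U_t(\alpha)&=\inf_{N\succ0}\varphi_t(\alpha,N).
\end{split}
\end{equation}
We also fix the constants
\[
b_0=2^{-10},\qquad h_0=\frac1{8\Lambda^2},\qquad c_1=\frac{h_0}{32\Lambda},
\qquad \kappa=\Lambda c_1k=\frac{h_0k}{32}.
\]

After $t$ rounds of the stage, the player takes a maximizer $\alpha$ of $U_t$
over $\{\alpha\geq0,\ |\alpha|_1\leq\kappa\}$. If $|\alpha|_1\geq\kappa/2$, the
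stage ends and the next one starts at $X(\alpha)+(\log4)I$. Otherwise the
player announces $\rho_N$, where $N$ minimizes $\varphi_t(\alpha,\cdot)$. The
resulting upper bound is Theorem \ref{thm:upper} (see Appendix
\ref{app:player}).

\section{The Adversary}\label{sec:adversary}

\subsection{Additional Ideas for the Adversary}

Here it is convenient to use the inner product $\ip AB=\tau(AB)/D$. We
represent a state by its \emph{density} $P\succeq0$, with $\ip PI=1$, so that
the value of a measurement $E$ is $\ip PE$.

Our first adversary maintains a density $P$ that is consistent with all its
answers. In each round it finds a direction $H$, and a measurement that
separates $P+H$ from $P-H$. It then moves to whichever of the two makes the
learner wrong. The direction is orthogonal to all earlier measurements, so
earlier answers stay correct. The adversary can go on as long as $P$ is spread
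out. In the diagonal case, $t$ linear constraints can immobilize $t$
eigenvalues. In a single block they immobilize only about $\sqrt t$
eigenvalues of comparable size, which is why $d^2$ takes the place of $d$.

This strategy lasts fewer than $D$ rounds. When $\eps$ is much smaller than
$D^{-1/2}$, a second adversary keeps a convex set of consistent densities and
retains a constant fraction of it in each round.

\subsection{Potentials}

The first adversary uses the potential $\Psi=\ip PP$. It takes $H$ orthogonal
to $P$, so the first-order term vanishes for both signs and $\Psi$ grows by a
factor $1+O(\eps^2)$ per round. The second adversary uses the Gaussian measure
of its convex set. The corresponding lower bounds are Theorems
\ref{thm:lower1} and \ref{thm:lower2} (see Appendix \ref{app:adversary}).

\subsection{Application to Boosting}\label{sec:boosting}

A \emph{weak learner with edge $\gamma$} is any procedure that, given a state
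$\rho$, returns $Z\in\cH$ with $\|Z\|\leq1$ and $\tr(\rho Z)\geq\gamma$.
Oracles of this type are used in matrix boosting \cite{TRW} and in
semidefinite programming \cite{AK}.

\begin{theorem}\label{thm:boosting}
Let $D\geq2$ and $0<\gamma,\eps\leq1/96$. With $O(Q(D,\eps))$ calls to a weak
learner with edge $\gamma$, and without knowing $\gamma$, one can find a convex
combination of its outputs that is $\succeq(\gamma-\eps)I$. In the worst case,
$\Omega(Q(D,\gamma))$ calls are needed to find one that is positive
semidefinite.
\end{theorem}

\begin{proof}
For the first claim, play the game with accuracy $\eps/2$ and moves
$(Z_t-\tr(\rho_tZ_t)I)/2$. For the second, if $Z$ is a legal move then
$\gamma I+(1-\gamma)Z$ is a legal output of a weak learner. A booster therefore
wins the game with accuracy $\gamma/(1-\gamma)\leq2\gamma$. Both claims now
follow from Theorem \ref{thm:main}, since rescaling $\eps$ by a constant
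changes $Q$ by at most a constant factor.
\end{proof}

\begin{remark}
The diagonal case is boosting on $D$ examples with $[-1,1]$-valued hypotheses.
For $D\eps^2\geq1$, the algorithm of \cite{GLM} outputs a vote with
$O(Q(D,\eps))$ hypotheses, but it first trains order $\eps^{-2}\log D$ of them.
Theorem \ref{thm:boosting} bounds the number that are trained.
\end{remark}

\section{Conclusions}

We have found, up to absolute constants, the optimal mistake bound for online
learning of quantum states and the length of the associated matrix game. Both
equal the Bose--Einstein entropy of $\eps^{-2}$ particles in $D$ modes. We have
not tried to optimize the constants. Our results count mistakes and rounds
only: the minimization in \eqref{eq:U} is convex, but we make no claim about
the cost of maximizing $U_t$.

\appendix

\section{Theorems and Proofs for the Player}\label{app:player}

We use the notation of Section \ref{sec:potential}. Since $t\leq k$, we have
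$\sum_sA_s^2\preceq I$. We begin with the estimate that controls all the
derivatives of $K$.

\begin{lemma}\label{lem:frame}
Let $y_1,\ldots,y_t$ be orthonormal for the inner product $K(N,N^\circ)$, and
let $B_j=A(y_j)$. Then
\begin{equation}\label{eq:frame}
\sum_jB_jM^\circ B_j\preceq6M^{-1}.
\end{equation}
Moreover, $\log\det K(N)\leq12\,\tau(\log(I+N))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Write $K=K(N,N^\circ)$, and let $u$ be a vector supported in block $i$. Since
$Mu=u+Nu$,
\[
|(M^\circ)^{1/2}B_jMu|^2\leq
2|B_ju|^2+2|(N^\circ)^{1/2}B_ju|^2+2|(M^\circ)^{1/2}B_jNu|^2 .
\]
We sum each term over $j$. Because $\sum_jy_jy_j^\top=K^{-1}\preceq I$, we have
$\sum_j|B_ju|^2\leq\sum_s|A_su|^2\leq|u|^2$.

The real-linear map $y\mapsto(N^\circ)^{1/2}A(y)u$ has rank at most $2d_i$. By
\eqref{eq:K} and the weight $d_i$ in $\tau$,
\[
|(N^\circ)^{1/2}A(y)u|^2\leq\frac{|u|^2}{d_i}\,y^\top Ky .
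\]
A squared Frobenius norm is at most the rank times the squared operator norm,
so $\sum_j|(N^\circ)^{1/2}B_ju|^2\leq2|u|^2$. The same argument, for the matrix
$(M^\circ)^{1/2}A(y)N^{1/2}$ and the vector $N^{1/2}u$, gives
$\sum_j|(M^\circ)^{1/2}B_jNu|^2\leq2u^*Nu$. Altogether,
\[
\sum_j|(M^\circ)^{1/2}B_jMu|^2\leq6|u|^2+4u^*Nu\leq6u^*Mu .
\]
This is \eqref{eq:frame} tested on $Mu$, an arbitrary vector in block $i$.

For the last claim, use an orthonormal basis for $K(\sigma N)$ to get
\[
\frac d{d\sigma}\log\det K(\sigma N)
=2\sum_j\tau\bigl(NB_j(I+\sigma N)B_j\bigr)
\leq12\,\tau\bigl(N(I+\sigma N)^{-1}\bigr).
\]
Now integrate over $\sigma\in[0,1]$, using $K(0)=I$.
\end{proof}

Next we compare the change in $K$ with the Bregman divergence of $-S$. For
$N,N'\succ0$ put $H=N'-N$ and $N_\sigma=N+\sigma H$. By the integral formula
for $s$, the Hessian of $-S$ is
$g_N(H)=\int_0^1\tau\bigl(((N+uI)^{-1}H)^2\bigr)du$. The divergence is
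\[
b(N',N)=S(N)+\tau(s'(N)H)-S(N')=\int_0^1(1-\sigma)\,g_{N_\sigma}(H)\,d\sigma .
\]
Note that $b(N_\sigma,N)$ is continuous and nondecreasing in
$\sigma\in[0,1]$.

\begin{lemma}\label{lem:K}
Let $K=K(N)$, and suppose $b=b(N',N)\leq b_0$. Then
$K(N')=K^{1/2}(I+\Xi)K^{1/2}$ with $\Xi=2\Xi_1+\Xi_2$, where $\Xi_1$ is a
linear function of $H$ and
\[
\|\Xi_2\|_1\leq24b,\qquad\|\Xi\|_F\leq11\sqrt b\leq\tfrac12 .
\]
Moreover, $|\tau(HA(y))|\leq2\sqrt{b\,y^\top Ky}$ for all $y\in\R^t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:K}]
We first show that for every $N\succ0$ and $H\in\cH$ there is a block-diagonal
$W$ such that
\begin{equation}\label{eq:W}
\|W\|_\tau^2\leq g_N(H),\qquad
\tau(HY)=\operatorname{Re}\tau(N^{1/2}WM^{1/2}Y)\quad\text{for all }Y\in\cH .
\end{equation}
Diagonalize $N$ in each block, with eigenvalues $n_p$, and put $m_p=1+n_p$. The
integral $\int_0^1(n_p+u)^{-1}(n_q+u)^{-1}du$ is the reciprocal of the
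logarithmic mean of $n_pm_q$ and $n_qm_p$. It is therefore at least
$1/w_{pq}$, where $w_{pq}=(n_pm_q+n_qm_p)/2$. Define $G\in\cH$ by
$G_{pq}=H_{pq}/w_{pq}$, and let $W=N^{1/2}GM^{1/2}$. Then $H=(NGM+MGN)/2$, and
in each block $\sum_{p,q}|W_{pq}|^2=\sum_{p,q}|H_{pq}|^2/w_{pq}$. This proves
\eqref{eq:W}.

Let $K^{1/2}\Xi_1K^{1/2}$ and $K^{1/2}\Xi_2K^{1/2}$ be the symmetric matrices
of the quadratic forms $\tau(HA(y)MA(y))$ and $\tau(HA(y)HA(y))$. By
\eqref{eq:K}, $K(N')$ has the stated form, and
$K(N_\sigma,N)=K^{1/2}(I+\sigma\Xi_1)K^{1/2}$.

To bound $\Xi_1$, fix $\sigma\in[0,1]$ and put $M_\sigma=I+N_\sigma$. Choose an
orthonormal basis $(y_j)$ for $K(N_\sigma,N)$ that diagonalizes the first of
these forms. The eigenvalues of $(I+\sigma\Xi_1)^{-1}\Xi_1$ are then
$\tau(HB_jMB_j)$. Apply \eqref{eq:W} at $N_\sigma$ and the Cauchy--Schwarz
inequality:
\[
|\tau(HB_jMB_j)|\leq
\|WM_\sigma^{1/2}B_jM^{1/2}\|_\tau\,\|M^{1/2}B_jN_\sigma^{1/2}\|_\tau .
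\]
The last factor is at most $1$ by \eqref{eq:K}. Squaring, summing over $j$ and
using \eqref{eq:frame}, we get
\[
\tr\bigl[((I+\sigma\Xi_1)^{-1}\Xi_1)^2\bigr]\leq6\|W\|_\tau^2\leq6g_{N_\sigma}(H).
\]
Let $\psi(x)=x-\log(1+x)=\int_0^1(1-\sigma)x^2(1+\sigma x)^{-2}d\sigma$.
Integrating the last display gives $\tr\psi(\Xi_1)\leq6b<1/4$. Since
$\psi(x)\geq\min(x^2,1)/4$ for $x>-1$, it follows that $\|\Xi_1\|_F^2\leq24b$.

To bound $\Xi_2$, let $V=M^{-1/2}HM^{-1/2}$. The integrand defining
$g_{N_\sigma}$ is nonincreasing in $u$, so
$\tau((M_\sigma^{-1}H)^2)\leq g_{N_\sigma}(H)$. As before, this gives
$\tau(\psi(V))\leq b$ and $\|V\|_\tau^2\leq4b$. Choose an orthonormal basis
$(y_j)$ for $K$ that diagonalizes the second form, and put
$\hat B_j=M^{1/2}B_jM^{1/2}$. By \eqref{eq:frame},
$\sum_j\hat B_j^2\preceq6I$. Hence
\[
\|\Xi_2\|_1=\sum_j|\tau(V\hat B_jV\hat B_j)|
\leq\sum_j\|V\hat B_j\|_\tau^2\leq6\|V\|_\tau^2\leq24b .
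\]
Since $\sqrt b\leq1/32$, we conclude that
$\|\Xi\|_F\leq2\sqrt{24b}+24b\leq11\sqrt b\leq1/2$.

Finally, what we have proved applies to $N_\sigma$ in place of $N'$, so
$K(N_\sigma)\preceq\frac32K$. By \eqref{eq:W} at $N_\sigma$ and \eqref{eq:K},
\[
\tau(HA(y))^2\leq g_{N_\sigma}(H)\,\|M_\sigma^{1/2}A(y)N_\sigma^{1/2}\|_\tau^2
\leq\tfrac32\,g_{N_\sigma}(H)\,y^\top Ky .
\]
Integrating against $1-\sigma$ gives $\tau(HA(y))^2\leq3b\,y^\top Ky$.
\end{proof}

We turn to $\Gamma$. Write $\Omega=\diag(\omega)$, so that
$\det(I+\Omega K)=\det K\,\det(K^{-1}+\Omega)$. Letting $\omega\to\alpha$ in
\eqref{eq:Gamma} shows that
\begin{equation}\label{eq:Gammabound}
0\leq\Gamma(\alpha,K)\leq2|\alpha|_1+\log\det K\qquad\text{if }K\succeq I .
\end{equation}
If $K'\preceq\lambda K$ with $\lambda\geq1$, then
$\Gamma(\alpha,K')\leq\Gamma(\alpha,K)+t\log\lambda$. Thus $\Gamma$ is locally
Lipschitz in $K$.

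Let $J=\{s:\alpha_s>0\}$. For $s\notin J$ the objective in \eqref{eq:Gamma} is
increasing in $\omega_s$, so we may set $\omega_s=0$. This amounts to deleting
row and column $s$ of $K$. In particular,
\begin{equation}\label{eq:extend}
\varphi_t((\alpha,0),N)=\varphi_{t-1}(\alpha,N).
\end{equation}
For $s\in J$ the objective tends to infinity as $\omega_s\to0$ or
$\omega_s\to\infty$, so a minimizer $\omega$ exists. Fix one, and put
\[
\Sigma=(K^{-1}+\Omega)^{-1},\qquad\Theta=I-K^{-1/2}\Sigma K^{-1/2}.
\]
Then $0\preceq\Theta\preceq I$, and stationarity in $\omega_s$ reads
\begin{equation}\label{eq:lewis}
\Sigma_{ss}=\alpha_s^2/\omega_s^2\qquad(s\in J).
\end{equation}

We call $\Delta\in\R^t$ \emph{admissible} if $|\Delta_s|\leq\alpha_s/2$ for all
$s$, except that when $\alpha_t=0$ the last entry $\Delta_t$ may be any number
$\beta\geq0$. When $\alpha_t>0$ we set $\beta=0$. For admissible $\Delta$,
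define
\[
h=\beta\sqrt{\Sigma_{tt}},\qquad
\eta=\sum_{s\in J}\frac{\Delta_s^2}{\omega_s},\qquad
\nu=\Delta^\top K\Delta+\eta .
\]

\begin{lemma}\label{lem:Gamma}
Let $\Delta$ be admissible with $h\leq1$, and let $K'=K^{1/2}(I+\Xi)K^{1/2}$
with $\Xi$ symmetric and $\|\Xi\|\leq1/2$. Put
$\Gamma_1=\Gamma(\alpha,K)+2\sum_{s\in J}\alpha_s\Delta_s/\omega_s$. Then
\begin{align}
\Gamma(\alpha+\Delta,K)&\leq\Gamma_1+\eta+2h,\label{eq:Gup}\\
\Gamma(\alpha+\Delta,K')&\geq\Gamma_1+\tr(\Theta\Xi)+\frac h4-2\eta-\|\Xi\|_F^2 .
\label{eq:Glow}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:Gamma}]
For \eqref{eq:Gup}, keep the weights $\omega_s$ on $J$. If $\beta>0$, give
index $t$ the weight $w=\beta/\sqrt{\Sigma_{tt}}$. This adds
$\log(1+w\Sigma_{tt})+\beta^2/w\leq2h$ to the objective.

For \eqref{eq:Glow}, let $\Xi=\sum_i\xi_iu_iu_i^\top$ be a spectral
decomposition. Consider the vectors $v_i=K^{-1/2}u_i$ together with the vectors
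$v_s=\sqrt{\omega_s}\,\mathbf e_s$, $s\in J$, and let $j$ run over both
families. For positive numbers $\theta_j$, put
\[
L(\theta)=\sum_j\theta_jv_jv_j^\top,\qquad q(\theta)=(L(\theta)^{-1})_{tt}.
\]
Thus $L(\mathbf1)=\Sigma^{-1}$. By the Cauchy--Binet formula, $\det L(\theta)$
and its principal minor $q(\theta)\det L(\theta)$ are polynomials in $\theta$
with nonnegative coefficients. Their logarithms are therefore convex in
$(\log\theta_j)_j$. Their gradients at $\theta=\mathbf1$ are $(\ell_j)$ and
$(\ell_j-\pi_j)$, where
\[
\ell_j=v_j^\top\Sigma v_j,\qquad\pi_j=(\Sigma v_j)_t^2/\Sigma_{tt}.
\]
We have $\sum_j\pi_j=1$, and $0\leq\pi_j\leq\ell_j$ by the Cauchy--Schwarz
inequality. Also $\ell_i=1-u_i^\top\Theta u_i$, and
$\ell_s=\alpha_s^2/\omega_s$ by \eqref{eq:lewis}. With
$\zeta=q(\mathbf1)/q(\theta)$, the two tangent inequalities give
\begin{equation}\label{eq:tangent}
\log\frac{\det L(\theta)}{\det L(\mathbf1)}\geq\sum_j\ell_j\log\theta_j+R_1,
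\qquad R_1=\max\Bigl(0,\ \log\zeta-\sum_j\pi_j\log\theta_j\Bigr).
\end{equation}

Now evaluate the objective defining $\Gamma(\alpha+\Delta,K')$ at arbitrary
weights. Write these as $\theta_s\omega_s$ for $s\in J$, and as $w$ for index
$t$ if $\beta>0$. Put $\theta_i=1/(1+\xi_i)$ and $r_s=\Delta_s/\alpha_s$. The
objective minus $\Gamma(\alpha,K)$ equals
\[
\sum_i\log(1+\xi_i)+\log\frac{\det L(\theta)}{\det L(\mathbf1)}
+\sum_{s\in J}\ell_s\Bigl(\frac{(1+r_s)^2}{\theta_s}-1\Bigr)+R_2,
\]
where $R_2=\log(1+wq(\theta))+\beta^2/w$ if $\beta>0$, and $R_2=0$ otherwise.
Let $x_s=\log\theta_s-2\log(1+r_s)$ and
$R_3=\sum_{s\in J}\ell_s(x_s+e^{-x_s}-1)$. By \eqref{eq:tangent}, the last
display is at least
\[
\sum_i(u_i^\top\Theta u_i)\log(1+\xi_i)+2\sum_{s\in J}\ell_s\log(1+r_s)
+R_1+R_2+R_3 .
\]
Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, the two sums account for every
term of \eqref{eq:Glow} except $h/4$. It remains to show that
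$R_1+R_2+R_3\geq h/4$. All three terms are nonnegative, so we may assume
$\beta>0$.

Using $\ell_s\geq\pi_s$ and $2\log(1+r_s)\leq1$, we get
$R_3\geq\sum_{s\in J}\pi_s(\log\theta_s-2)$. Since also $\log\theta_i\leq2$, it
follows that $R_1+R_3\geq\log\zeta-2$. This suffices if $\zeta\geq e^3$.
Otherwise put $z=wq(\theta)$, so that $R_2\geq\log(1+z)+h^2/(e^3z)$. If
$z\geq1$ this is at least $\log2$. If $z<1$ it is at least
$z/2+h^2/(e^3z)\geq h\sqrt{2/e^3}\geq h/4$.
\end{proof}

We can now expand the potential itself.

\begin{lemma}\label{lem:U}
(a) If $X(\alpha)$ is not positive definite, then $U_t(\alpha)=-\infty$.
Otherwise $\varphi_t(\alpha,\cdot)$ has a minimizer $N\succ0$, and
\[
U_t(\alpha)\leq2|\alpha|_1-(\Lambda-12)F(X(\alpha)).
\]
(b) Let $N$ be such a minimizer and let $K=K(N)$. There are numbers $a_s$,
$s\in J$, such that every admissible $\Delta$ with $h\leq h_0$ and
$\nu\leq h_0^2$ satisfies
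\[
U_t(\alpha+\Delta)\geq U_t(\alpha)+\sum_{s\in J}a_s\Delta_s
+\Lambda\beta\,\tau(NA_t)+\frac h4-\Lambda^2\nu .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:U}]
(a) Take any $X'\succ0$ with $X'\succeq X(\alpha)$, and evaluate $\varphi_t$ at
$N=(e^{X'}-I)^{-1}$. By \eqref{eq:duality}, \eqref{eq:Gammabound} and Lemma
\ref{lem:frame},
\[
U_t(\alpha)\leq2|\alpha|_1-(\Lambda-12)F(X').
\]
If $X(\alpha)$ is not positive definite, $F(X')$ can be made arbitrarily large.
Otherwise take $X'=X(\alpha)$.

In the latter case $\varphi_t(\alpha,\cdot)$ is continuous on $\{N\succeq0\}$
and tends to infinity with $\|N\|$, so it has a minimizer there. If this
minimizer were singular, adding $\sigma I$ to it would increase $S$ by at least
$\sigma\log(1/\sigma)$ and the other terms by $O(\sigma)$. For small $\sigma$
this contradicts minimality.

(b) For the moment let $\alpha\geq0$ and $N\succ0$ be arbitrary. Put
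$a_s=\Lambda\tau(NA_s)+2\alpha_s/\omega_s$ and
\[
\Phi=\varphi_t(\alpha,N)+\sum_{s\in J}a_s\Delta_s+\Lambda\beta\,\tau(NA_t).
\]
Let $N'=N+H\succ0$ satisfy $b=b(N',N)\leq b_0$. In passing from $(\alpha,N)$ to
$(\alpha+\Delta,N')$, the bracket in \eqref{eq:U} changes by exactly
\[
\tau(NA(\Delta))+\tau\bigl((X(\alpha)-s'(N))H\bigr)+\tau(HA(\Delta))+b .
\]
Lemma \ref{lem:K} gives
\[
\Lambda|\tau(HA(\Delta))|\leq b+\Lambda^2\Delta^\top K\Delta,\qquad
\tr(\Theta\Xi)-\|\Xi\|_F^2\geq2\tr(\Theta\Xi_1)-145b .
\]
Combining these with \eqref{eq:Glow} and $\Lambda=150$, we obtain
\begin{equation}\label{eq:local}
\varphi_t(\alpha+\Delta,N')\geq\Phi+\mathcal L(H)+\frac h4+4b-\Lambda^2\nu,
\end{equation}
where $\mathcal L$ is a linear functional that does not depend on $\Delta$.

Taking $\Delta=0$ shows that the continuous function
$\varphi_t(\alpha,\cdot)$ has a local affine support at every $N\succ0$. Such a
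function is convex. Indeed, restrict it to a segment and subtract the chord. If
the maximum were positive, the support at the first point attaining it would be
horizontal, and the function would be constant near that point, a
contradiction. This argument applies to every $\alpha\geq0$.

Now let $N$ be a minimizer. Freezing $\omega$ in \eqref{eq:Gamma} gives a
smooth function of $N'$ that lies above $\varphi_t(\alpha,\cdot)$ and touches
it at $N$. This function is also minimized at $N$, so its derivative there
vanishes. Then \eqref{eq:local} with $\Delta=0$ gives
$\mathcal L(H)\leq o(\|H\|)$, and so $\mathcal L=0$.

It remains to remove the restriction $b\leq b_0$. By \eqref{eq:Gup},
$\varphi_t(\alpha+\Delta,N)\leq\Phi+\nu+2h$. Since
$(\Lambda^2+1)h_0^2+2h_0\leq4b_0$, inequality \eqref{eq:local} shows that
\[
\varphi_t(\alpha+\Delta,N')\geq\varphi_t(\alpha+\Delta,N)
\qquad\text{whenever }b(N',N)=b_0 .
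\]
If $b(N'',N)>b_0$, the segment from $N$ to $N''$ contains such a point $N'$.
Convexity then gives
$\varphi_t(\alpha+\Delta,N'')\geq\varphi_t(\alpha+\Delta,N')$. So the infimum
defining $U_t(\alpha+\Delta)$ may be restricted to $b\leq b_0$, where
\eqref{eq:local} proves the claim.
\end{proof}

The next lemma describes one stage.

\begin{lemma}\label{lem:stage}
Let $k\geq2^{12}$, $X_0\succ0$ and $F(X_0)\leq c_1k$. Against any adversary,
the stage ends within $k$ rounds, with weights $\alpha\geq0$ such that
\[
|\alpha|_1\geq c_1k,\qquad X(\alpha)\succ0,\qquad F(X(\alpha))\leq4c_1k .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
The function $U_t$ is an infimum of continuous functions of $\alpha$, so it is
upper semicontinuous. It therefore attains its maximum $U_t^*$ on
$\{\alpha\geq0,\ |\alpha|_1\leq\kappa\}$. By \eqref{eq:duality} and Lemma
\ref{lem:U}(a),
\begin{equation}\label{eq:range}
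-\kappa\leq-\Lambda F(X_0)=U_t(0)\leq U_t^*\leq2\kappa .
\end{equation}
In particular every maximizer has $X(\alpha)\succ0$, and the strategy is well
defined.

Suppose round $t\leq k$ is played, using $\alpha$ and $N$. Then
$|\alpha|_1<\kappa/2$, and the adversary's constraint is $\tau(NA_t)\geq0$.
Append $\alpha_t=0$. By \eqref{eq:extend}, $U_t(\alpha)=U_{t-1}^*$ and $N$
minimizes $\varphi_t(\alpha,\cdot)$. For $s\in J$, apply Lemma \ref{lem:U}(b)
with $\Delta=\pm\sigma\mathbf e_s$ and let $\sigma\to0$. Since $\alpha$
maximizes $U_{t-1}$, this shows that $a_s=0$.

Now take
\[
\beta=\frac{h_0}{\sqrt{\Sigma_{tt}}},\qquad
\Delta=\beta(I-\Omega\Sigma)\mathbf e_t=\beta K^{-1}\Sigma\mathbf e_t .
\]
Then $\Delta_t=\beta$, and $\Delta$ vanishes off $J\cup\{t\}$. For $s\in J$,
\eqref{eq:lewis} gives
\[
|\Delta_s|=\beta\omega_s|\Sigma_{st}|
\leq\beta\omega_s\sqrt{\Sigma_{ss}\Sigma_{tt}}=h_0\alpha_s .
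\]
So $\Delta$ is admissible, with $h=h_0$ and
\[
\nu=\beta^2\,\mathbf e_t^\top\Sigma(K^{-1}+\Omega)\Sigma\,\mathbf e_t
=\beta^2\Sigma_{tt}=h_0^2 .
\]
Since $K\succeq I$ and $k\geq2^{12}$, we have
$|\Delta|_1\leq h_0\sqrt k\leq\kappa/2$. Hence $\alpha+\Delta$ is feasible, and
Lemma \ref{lem:U}(b) yields
\[
U_t^*\geq U_{t-1}^*+\frac{h_0}4-\Lambda^2h_0^2=U_{t-1}^*+\frac{h_0}8 .
\]

Over $k$ rounds the total gain would be $4\kappa$, which \eqref{eq:range}
forbids. So the stage ends, and at that moment
$|\alpha|_1\geq\kappa/2\geq c_1k$. By \eqref{eq:range} and Lemma
\ref{lem:U}(a), $F(X(\alpha))\leq3\kappa/(\Lambda-12)\leq4c_1k$.
\end{proof}

We are ready to prove the upper bound.

\begin{theorem}\label{thm:upper}
Let $k\geq2^{12}$ and $R\geq1$ be integers. In at most $kR$ rounds, the player
can obtain a convex combination with
\[
\sum_t\lambda_tZ_t\succeq-\frac{f(c_1k/D)+(R-1)\log4}{c_1R\sqrt k}\,I .
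\]
Consequently $\Rds(\eps)\leq C\,Q(D,\eps)$ for all $0<\eps\leq1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start from $X_0=f(c_1k/D)I$, so that $F(X_0)=c_1k$. The series for $f$ shows
that $f(x+\log4)\leq f(x)/4$. Hence every stage satisfies the hypothesis of
Lemma \ref{lem:stage}. After $R$ stages,
\[
\bigl(f(c_1k/D)+(R-1)\log4\bigr)I+\frac1{\sqrt k}\sum_t\alpha_tZ_t\succ0,
\qquad\sum_t\alpha_t\geq c_1kR,
\]
where the sums run over the rounds of all stages. Normalizing the weights
proves the first claim.

For the second claim we use the bounds
$f(x)=\log(1+\frac1{e^x-1})\leq\min\{\log(1+\frac1x),\frac1{e^x-1}\}$.

If $D\eps^2\geq1$, take $k=\lceil9/(c_1\eps)^2\rceil$ and
$R=\lceil\log(1+D\eps^2)\rceil$. Then $f(c_1k/D)\leq R$, so the error is at
most $3/(c_1\sqrt k)\leq\eps$.

If $D\eps^2<1$, take $R=1$ and
\[
k=\Bigl\lceil\frac D{c_1}\log\Bigl(1+\frac1{c_1\eps\sqrt D}\Bigr)\Bigr\rceil\geq D .
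\]
Then $f(c_1k/D)\leq c_1\eps\sqrt D$, so the error is again at most $\eps$. In
both cases $k\geq2^{12}$ and $kR\leq C\,Q(D,\eps)$.
\end{proof}

\section{Theorems and Proofs for the Adversary}\label{app:adversary}

We use the inner product and the densities of Section \ref{sec:adversary}. The
learner may predict any number $\hat v_t$ after seeing $E_t$. Since the learner
is deterministic, the adversary may choose $\rho^*$ at the end, provided it is
consistent with all the answers given.

\begin{theorem}\label{thm:lower1}
If $\eps\leq1/16$, the adversary can force
\[
T=\bigl\lfloor2^{-13}\eps^{-2}\log(1+D\eps^2)\bigr\rfloor
\]
mistakes, even when it reveals the exact value of every measurement.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower1}]
We may assume $T\geq1$. Starting from $P_0=I$, we construct densities $P_t$
that are consistent with the first $t$ answers and satisfy
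$\ip{P_t}{P_t}\leq e^{256\eps^2t}$.

Consider round $t\leq T$, and write $P=P_{t-1}$, $\Psi=\ip PP$ and $x=D\eps^2$.
Since $t+1\leq2T$ and $\log(1+x)\leq x/\sqrt{1+x}$,
\begin{equation}\label{eq:spread}
\Psi^2\,\frac{t+1}D\leq(1+x)^{1/16}\,2^{-12}\,\frac{\log(1+x)}x\leq2^{-12}.
\end{equation}

Obtain $\tilde P$ from $P$ by replacing the eigenvalues larger than $4\Psi$ by
$0$, and rounding the other positive eigenvalues down to integer powers of $2$.
By Markov's inequality, the discarded eigenvalues contribute at most $1/4$ to
$\ip PI$. Thus
\[
0\preceq\tilde P\preceq P,\qquad\ip{\tilde P}I\geq\tfrac38,\qquad
\ip{\tilde P}{\tilde P}\leq\Psi .
\]

Consider the set of $Y\in\cH$ that commute with $\tilde P$, satisfy
$\|Y\|\leq1$, and make $\tilde PY$ orthogonal to the $t+1$ matrices
$I,P,E_1,\ldots,E_{t-1}$. This set is compact, convex and nonempty. Let $Y$ be
an extreme point.

For a block $i$ and an eigenvalue $\lambda$ of $\tilde P$, restrict $Y$ to the
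corresponding eigenspace. Let $r_{i,\lambda}$ be the dimension of the subspace
on which its eigenvalues lie in $(-1,1)$. Perturbing $Y$ by a small Hermitian
matrix on each of these subspaces preserves both the commutation and the norm
bound. Such perturbations form a real vector space of dimension
$\sum_{i,\lambda}r_{i,\lambda}^2$. Since $Y$ is extreme, no nonzero
perturbation satisfies all the linear constraints, so
$\sum_{i,\lambda}r_{i,\lambda}^2\leq t+1$.

By the Cauchy--Schwarz inequality, $\sum_id_ir_{i,\lambda}\leq\sqrt{D(t+1)}$
for each $\lambda$. The distinct eigenvalues of $\tilde P$ sum to at most
$8\Psi$. Using \eqref{eq:spread}, we obtain
\[
\ip{\tilde P}{|Y|}\geq\frac38-\frac1D\sum_\lambda\lambda\sum_id_ir_{i,\lambda}
\geq\frac38-8\Psi\sqrt{\frac{t+1}D}\geq\frac14 .
\]

The adversary presents $E_t=(I+\operatorname{sign}Y)/2$. Let
$H=16\eps\tilde PY$. Since $16\eps\leq1$ and $\ip HI=0$, both $P+H$ and $P-H$
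are densities. Both are consistent with the earlier answers, and
\[
\ip H{E_t}=8\eps\ip{\tilde P}{|Y|}\geq2\eps .
\]
So for one of them the value of $E_t$ is at distance at least $2\eps$ from
$\hat v_t$. The adversary takes that one as $P_t$ and reveals
$\ip{P_t}{E_t}$. Since $\ip PH=0$,
\[
\ip{P_t}{P_t}=\Psi+\ip HH\leq(1+256\eps^2)\Psi .
\]
This completes the induction. With $P_T$ as the unknown state, all $T$ rounds
are mistakes.
\end{proof}

For the second lower bound we recall three standard facts; see
\cite[Section 5]{LV} for (a) and (b), and \cite[Section 4.4]{Vershynin} for
(c).

\begin{lemma}\label{lem:facts}
(a) A linear image of a log-concave distribution is log-concave.
(b) A log-concave density on $\R$ with standard deviation $\sigma$ is bounded
by $1/\sigma$.
(c) A random $d\times d$ Hermitian matrix $G$ with density proportional to
$\exp(-d\tr G^2/2)$ satisfies $\E\|G\|\leq C_0$, for an absolute constant
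$C_0$.
\end{lemma}

\begin{theorem}\label{thm:lower2}
There are absolute constants $c_2,C_2>0$ such that, for $D\geq2$, the adversary
can force at least $c_2D\log(1/(C_2D\eps^2))$ mistakes.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower2}]
Let $G\in\cH$ have density proportional to $\exp(-\tau(G^2)/2)$. Its blocks are
independent. By Lemma \ref{lem:facts}(c) and Markov's inequality,
$\|G\|\leq2C_0$ with probability at least $2^{-m}\geq2^{-D}$. Let $\mu$ be the
law of
\[
I+\frac{G-\ip GI\,I}{4C_0}.
\]
This is a Gaussian measure on the hyperplane $\ip PI=1$, with variance
$1/(16C_0^2D)$ in each of $D-1$ orthonormal directions. The set $\cK_0$ of all
densities has $\mu(\cK_0)\geq2^{-D}$.

Before round $t$ the adversary holds a convex set $\cK_{t-1}\subseteq\cK_0$.
Let $P$ have law $\mu$ conditioned on this set. Suppose there is $Z\in\cH$ with
$\|Z\|\leq1$ such that $\ip PZ$ has standard deviation at least $16\eps$. Scale
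$Z$ down until equality holds, and present $E_t=(I+Z)/2$. Then $v=\ip P{E_t}$
is log-concave with standard deviation $8\eps$. By Lemma \ref{lem:facts}(b) and
Chebyshev's inequality,
\[
\Pr\bigl[\,|v-\hat v_t|>2\eps\ \text{ and }\ |v-\E v|\leq16\eps\,\bigr]
\geq1-\tfrac12-\tfrac14=\tfrac14 .
\]
Divide $[\E v-16\eps,\E v+16\eps]$ into $48$ closed intervals of length
$2\eps/3$. One of them has probability at least $1/192$ and contains a point
farther than $2\eps$ from $\hat v_t$. All its points are then farther than
$\eps$ from $\hat v_t$. The adversary reveals its midpoint, and lets $\cK_t$ be
the part of $\cK_{t-1}$ on which $v$ lies in this interval. Every element of
$\cK_t$ is consistent with the answers and makes all $t$ rounds mistakes.
Moreover, $\mu(\cK_t)\geq2^{-D}192^{-t}$.

Suppose that after $T$ rounds no such $Z$ exists. Take $Z$ at random, with
independent blocks $\sum_p\pm u_pu_p^*$, where the signs are independent and
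$(u_p)$ is a uniformly random orthonormal basis. A uniform unit vector
$u\in\mathbb C^d$ satisfies
$\E(u^*Hu)^2=(\tr H^2+(\tr H)^2)/(d(d+1))$ for Hermitian $H$. Hence, for
$H\in\cH$,
\[
\E_Z\,\tau(HZ)^2\geq\sum_i\frac{d_i^2}{d_i+1}\tr\bigl((H^{(i)})^2\bigr)
\geq\tfrac12\tau(H^2),
\]
that is, $\E_Z\ip HZ^2\geq\ip HH/(2D)$. Apply this to $H=P-\E P$. Since each
$\ip PZ$ has variance at most $256\eps^2$, we get $\E\ip HH\leq512D\eps^2$. So
at least half of the measure of $\cK_T$ lies in a ball of radius
$32\eps\sqrt D$.

A ball of radius $r$ in dimension $n$ has volume at most $(2\pi er^2/n)^{n/2}$.
Multiplying by the maximum of the density of $\mu$, with $n=D-1\geq D/2$, gives
\[
2^{-D}192^{-T}\leq\mu(\cK_T)\leq2\,(CD\eps^2)^{(D-1)/2}.
\]
Taking logarithms proves the theorem.
\end{proof}

Finally we combine the bounds.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescaling $\eps$ by a factor $3$ changes each term of $Q$ by a factor at most
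$9$. The upper bounds therefore follow from Theorem \ref{thm:upper} and
\eqref{eq:reduction}.

For the lower bounds, let $\eps\leq1/16$ and $x=D\eps^2$. One mistake can
always be forced, since for $D\geq2$ a rank-one projection can have value $0$
or $1$. Theorem \ref{thm:lower1} thus gives at least
$2^{-14}\eps^{-2}\log(1+x)$ mistakes. Put $x_0=\min(1/2,C_2^{-2})$.

If $x\geq x_0$, then
$D\log(1+1/x)\leq\eps^{-2}\leq C\eps^{-2}\log(1+x)$. The bound just obtained is
then at least $c\,Q(D,\eps)$.

If $x<x_0$, Theorem \ref{thm:lower2} gives at least $(c_2/4)D\log(1+1/x)$
mistakes. In this case $\eps^{-2}\log(1+x)\leq D\leq D\log(1+1/x)$, so this is
again at least $c\,Q(D,\eps)$.

Hence $\Mis(\eps)\geq c\,Q(D,\eps)$ for $\eps\leq1/16$. For $\eps\leq1/48$,
\eqref{eq:reduction} now gives $\Rds(\eps)\geq\Mis(3\eps)\geq c\,Q(D,\eps)$.
\end{proof}

\end{document}
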